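# Ex-Post Regret Learning in General Games: Sharp Regret Guarantees and the Selection of Minimax Regret Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract**

Saran and Serrano showed that players who occasionally switch actions in response to ex-post regret end up near a minimax regret equilibrium in a symmetric first-price auction and in a linear Bertrand duopoly. We prove a theorem for all finite games from which both results follow. It identifies the least regret that every rule in a class containing theirs guarantees against arbitrary opponents, under private or interdependent values, with explicit bounds for finite horizons and positive switching probabilities. This level equals the minimax regret in a large class of auction, bargaining and pricing games. In every game the original rule guarantees twice the minimax regret, and the factor two is sharp. Under random matching we obtain equilibrium selection in general pay-your-bid games, at a rate independent of population size, and in asymmetric first-price auctions.

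**Keywords:** Ex-Post Regret; Minimax Regret; Stochastic Stability; Interdependent Values; Auctions; Bertrand Competition.

**JEL:** C72; C73; D44; D82; D83.

## 1 Introduction

A player without a prior can still look back at her last match and see how much more she could have earned. Suppose that she rarely changes her action, but is more likely to do so when that amount is large. She never lists the situations she might face or computes a worst case. Will she nevertheless come to act as if she minimized her maximum regret?

Saran and Serrano (2010) answer yes in two games. Under random matching, as switches become rare, bidders in a first-price auction bid about half their values, and Bertrand duopolists charge about the price that earns half the monopoly profit (their Propositions 4.11 and 4.13). Both results use a specific payoff function, identical type sets that fill a grid, and a limit taken at a fixed population size. We ask what holds in an arbitrary game.

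Our approach is to bound the regret of a single player first, and to deduce her actions afterwards. Call a set of actions a *trap* if each of its members can suffer a large regret in some situation whose best alternatives all lie in the set. The highest regret that a trap can sustain is the *trap value*. Our main result, Proposition 3.2, says that regret above the trap value is rare, whatever the opponents do and however they are matched. It covers a class of rules containing that of Saran and Serrano, and in every game no smaller number works for the whole class. Hence all these rules guarantee the minimax regret if and only if it equals the trap value.

The two numbers are equal in *threshold problems*. These include single-object auctions in which only the winner pays, double auctions and Bertrand oligopolies, with private or interdependent values. They are also equal in first-price package auctions with unrestricted rival bids. In other games they can differ. There the original rule still guarantees twice the minimax regret, and an example within the original model shows that the factor two cannot be lowered. In that example no stochastically stable state is a minimax regret equilibrium.

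We then return to random matching. In pay-your-bid games with any number of players and single-peaked, possibly asymmetric, payoffs from winning, the guarantee confines long-run actions. With enough types, every stochastically stable state is an exact minimax regret equilibrium, and the share of deviating players obeys a bound independent of population size. The two results of Saran and Serrano are special cases. Finally, in asymmetric first-price auctions a bidder of value $v$ comes to bid about $(\min\{v,h\}+\ell)/2$, where $\ell$ is the lowest value and $h$ the second highest of the positions' top values. Her bid thus adapts to her rivals' value ranges, which she is never told.

### 1.1 Related Literature

The closest work is Saran and Serrano (2010), published in revised form as Saran and Serrano (2014a); we use the numbering of the 2010 version. Saran and Serrano (2007) also treat $k$-double auctions, and Saran and Serrano (2014b) treat $2\times2$ games. We take from them the learning rule, the insight that cycles of regret-driven switches decide stability, and the device of anchoring an induction at a type who cannot profit from winning. Stochastic stability is due to Foster and Young (1990), Kandori, Mailath and Rob (1993) and Young (1993). In place of trees or cycles of population states, we apply the standard Lyapunov drift method to one player's action. Traps are reminiscent of the curb sets of Basu and Weibull (1991).

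Minimax regret goes back to Savage (1951), and the equilibrium notion to Hyafil and Boutilier (2004). Like Saran and Serrano, we minimize over pure actions. Static analyses of auctions include Halpern and Pass (2012), who discuss half-value bids in single-object and combinatorial auctions, and Kasberger and Schlag (2017). For package auctions we use the profit-target bids of Bernheim and Whinston (1986), and their observation that such bids always include a best reply.

Our regret compares each payoff with the best reply in that same match. This differs from the time-averaged regret of Hart and Mas-Colell (2000). The better-reply rule below, in which regret triggers a broad search, is in the spirit of Foster and Young (2006).

### 1.2 Plan of the Paper

Section 2 defines the rules. Section 3 gives the regret guarantees and their applications. Section 4 turns to equilibrium selection under random matching. Section 5 concludes, and proofs are in Section 6.

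## 2 Regret-Driven Rules

A player of a given type has a finite set $A$ of $n\ge2$ actions and faces a finite nonempty set $X$ of *situations*. A situation lists the rivals' actions and, under interdependent values, their types. It is revealed after the match. Her payoff $y(a,x,\xi)$ may also depend on a tie-breaking lottery $\xi$, drawn independently in each match, whose finitely many outcomes all have positive probability. Let $u(a,x)=E_\xi\, y(a,x,\xi)$.

Following Saran and Serrano, she compares her realized payoff with the expected payoff of each alternative. Her *gain* from $b\ne a$ and her *regret* are
$$g(a,b,x,\xi)=u(b,x)-y(a,x,\xi),\qquad r(a,x,\xi)=\max\Big\{0,\max_{b\ne a}g(a,b,x,\xi)\Big\}.$$
The *best alternatives* are $B(a,x)=\arg\max_{b\ne a}u(b,x)$. Put
$$r(a,x)=\max_\xi r(a,x,\xi),\qquad R(a,X)=\max_{x\in X}r(a,x),\qquad R^*(X)=\min_{a\in A}R(a,X).$$
Thus $R^*(X)$ is the *minimax regret*.

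Let $f$ be positive and nondecreasing on $[0,\infty)$, with $(n-1)f(r)<1$ for every possible regret $r$. A *rule* specifies the probability $P(b)$ of switching to each $b\neq a$ after a match $(a,x,\xi)$.

**Definition 2.1.** A rule is *graded by $f$* if, with $r=r(a,x,\xi)$, we have $f(0)\le P(b)\le f(r)$ for all $b\ne a$, and $P(b)=f(r)$ for all $b\in B(a,x)$.

We shall use three graded rules:

- **Pairwise rule.** $P(b)=f(\max\{0,g(a,b,x,\xi)\})$.
- **Best-reply rule.** $P(b)=f(r)$ if $b\in B(a,x)$, and $P(b)=f(0)$ otherwise.
- **Better-reply rule.** $P(b)=f(r)$ if the gain from $b$ is positive, and $P(b)=f(0)$ otherwise.

To make switches rare, we let $q\to0$ in
$$f_q(s)=q^{\varphi(\max\{s,\gamma\})}.$$
Here $\varphi$ is positive and strictly decreasing, and $\gamma>0$ is below every positive gain in the game. Then $f_q(\theta)/f_q(s)\to0$ whenever $s>\max\{\theta,\gamma\}$, and in particular whenever $s$ is a possible regret above $\theta\geq 0$. The rule of Saran and Serrano is the pairwise rule with $\varphi(s)=1/s$.

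## 3 Long-Run Regret under Arbitrary Matching

Number the player's own matches $t=1,2,\dots$, with actions $a_t$ and regrets $r_t$. An *environment* is any random procedure that chooses $x_t\in X$ given the past and $a_t$, before the lottery is drawn. Fixed matching, random matching and strategic opponents are all included. Let
$$F_T(s)=\frac1T\sum_{t=1}^T\Pr(r_t\ge s).$$
A family of rules indexed by $q$ *guarantees* $\theta\geq 0$ if, for every $s>\theta$, the supremum over environments of $\limsup_T F_T(s)$ tends to zero with $q$. It is enough to check those $s$ that are possible regrets.

**Definition 3.1.** A nonempty $C\subseteq A$ is an *$s$-trap* if for each $a\in C$ there is $x\in X$ with $r(a,x)\ge s$ and $B(a,x)\subseteq C$. The *trap value* $\rho(X)$ is the largest $s$ for which an $s$-trap exists.

We write $\rho$ and $R^*$ when $X$ is understood.

**Proposition 3.2.** *In every finite problem:*

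*(a) For every rule graded by $f$, every environment, every $T$ and every $s>\rho$,*
$$F_T(s)\le n^n\,\frac{f(\rho)+1/T}{f(s)}.$$
*Hence every family of rules graded by $f_q$ guarantees $\rho$.*

*(b) The best-reply rule guarantees no number below $\rho$.*

*(c) We have $\rho\ge R^*$, and no family of rules guarantees a number below $R^*$.*

*Consequently, all graded families guarantee the minimax regret if and only if $\rho=R^*$.*

Rules that respond to better replies, and not only to best replies, can leave a trap whose regret is too high.

**Proposition 3.3.** *In every finite problem and every environment, the pairwise rule satisfies*
$$F_T(s)\le\frac{nf(R^*)+1/T}{f(s-R^*)}\qquad\text{for } s>2R^*.$$
*It therefore guarantees $\min\{\rho,2R^*\}$. The better-reply rule satisfies $F_T(s)\le (nf(R^*)+1/T)/f(s)$ for $s>R^*$, and guarantees $R^*$.*

**Remark:** None of the three rules refers to $X$. If the opponents happen to produce only situations in a subset $X'$, the bounds hold with $\rho(X')$ and $R^*(X')$, although the player does not know $X'$.

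### 3.1 Threshold Problems

**Definition 3.4.** A problem with $A=\{0,\dots,n-1\}$ is a *threshold problem* if, possibly after subtracting a function of $x$ from all payoffs, the following hold.

1. Each $x$ has a real threshold $\tau(x)$. The player wins if $a>\tau(x)$ and loses if $a<\tau(x)$. If $a=\tau(x)$, both outcomes have positive probability.
2. Losing pays $0$ and winning pays $w(a,x)$.
3. There is an action $m$, independent of $x$, such that $w(\cdot,x)$ is nonincreasing on $\{a\ge m\}$. If $m>0$, it is nonnegative and nondecreasing on $\{a\le m\}$.

Non-integer thresholds represent deterministic tie-breaking.

**Lemma 3.5.** *In a threshold problem, $\rho(X)=R^*(X)$ for every $X$.*

Together with Proposition 3.2, this gives:

**Corollary 3.6.** *In a threshold problem, every graded family guarantees the minimax regret, and no family guarantees less.*

#### 3.1.1 Applications: Auctions, Bargaining and Price Competition

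Consider a single-object auction in which the highest bid wins, only the winner pays, and her payment is nondecreasing in her bid. Each bidder faces a threshold problem with $m=0$. This remains true with a reserve price, any increasing utility for money, and a value that depends arbitrarily on the rivals' types.

Both sides of a bilateral $k$-double auction or a Nash demand game also face threshold problems, once asks and demands are indexed in decreasing order. So does a firm in winner-takes-all Bertrand competition, provided its profit from serving the market is single-peaked and nonnegative at the highest price. There $m$ is the monopoly price. Corollary 3.6 applies in all these cases.

Bids need not be one-dimensional. In a *first-price package auction* there is a finite set $O$ of allocations. The player's values $v(o)$ are multiples of $\delta$, with minimum $0$ and maximum $\bar v>0$. She bids $b(o)\in\{0,\delta,\dots,H\}$ on each allocation, where $H\ge\bar v$. A situation is the vector $x$ of the rivals' total bids. The seller maximizes $b(o)+x(o)$, breaking ties by a fixed order, and the player earns $v(o)-b(o)$ at the chosen allocation.

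**Lemma 3.7.** *In a first-price package auction, $\rho(X)\le\delta\lfloor\bar v/(2\delta)\rfloor$ for every $X$. If $X\supseteq\{0,\delta,\dots,3H\}^O$, then $\rho(X)=R^*(X)=\delta\lfloor\bar v/(2\delta)\rfloor$.*

The constant $n^n$ in Proposition 3.2 has to serve all games and all graded rules. For the original rule in the first-price auction, it can be replaced by a constant that does not grow as the grid is refined. Let $Z=\{0,\delta,\dots,1\}$.

**Proposition 3.8.** *Let a risk-neutral bidder with private value $v\in Z$ use the pairwise rule in a first-price auction with bids in $Z$. In every environment and for every $\varepsilon>0$,*
$$F_T\Big(\frac v2+2\varepsilon\Big)\le\frac{3}{\varepsilon^2}\cdot\frac{f(v/2)+\delta/T}{f(v/2+\varepsilon)}.$$

## 4 Long-Run Actions under Random Matching

From now on values are private. Each of $N\ge2$ positions has a finite population, and players in different positions are *rivals*. Every period, one player is drawn uniformly and independently from each population. The matched players then revise independently, using rules graded by $f_q$.

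A state $\sigma$ lists the action $\sigma_k$ of every player $k$, and so determines the action distributions that Saran and Serrano take as states. The process is irreducible, with stationary distribution $\mu_q$. A state is *stochastically stable* if $\mu_q(\sigma)$ does not tend to zero with $q$.

Let $X_k$ be the set of all action profiles of $k$'s rivals, and $X_k(\sigma)$ the set of those she can meet at $\sigma$. For a set $E$ of states, let $X_k(E)=\bigcup_{\sigma\in E}X_k(\sigma)$. Her maximum regret at $\sigma$ is $R_k(\sigma)=R(\sigma_k,X_k(\sigma))$. The state $\sigma$ is a *minimax regret equilibrium* if $R_k(\sigma)=R^*(X_k(\sigma))$ for all $k$. All these quantities are computed with $k$'s own payoffs.

The guarantee can be localized to any set of states that the process leaves slowly enough.

**Proposition 4.1.** *Let $E$ be a nonempty set of states and $\theta\ge\rho(X_k(E))$. Suppose that, from each state of $E$, the probability of leaving $E$ in one period is $O(f_q(\theta))$. Then $R_k(\sigma)\le\theta$ at every stochastically stable $\sigma\in E$.*

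*In particular, $R_k(\sigma)\le\rho(X_k)$ at every stochastically stable state. Under the pairwise rule, also $R_k(\sigma)\le2R^*(X_k)$.*

To see that the factor two is sharp, let position 2 have two types, with strictly dominant actions Left and Right respectively. Position 1 has the payoffs in Figure 1, where $0<\kappa<1/2$.

| | Left | Right |
|---|---|---|
| Up | $1$ | $0$ |
| Down | $0$ | $1$ |
| Safe | $\kappa$ | $\kappa$ |

Figure 1

**Proposition 4.2.** *In this game, under the pairwise rule, for every $\varphi$ and all population sizes, nobody plays Safe in a stochastically stable state. Every player in position 1 then has maximum regret $1$, while her minimax regret is $1-\kappa$. No stochastically stable state is a minimax regret equilibrium.*

The ratio $1/(1-\kappa)$ approaches $2$ as $\kappa\to1/2$.

### 4.1 Pay-Your-Bid Games

In a *pay-your-bid game*, everyone chooses from $\{0,\dots,n-1\}$, the highest action wins, and ties are broken uniformly. Losers get $0$. A winner $k$ gets $w_k(a)$, where $w_k(0)\ge0$ and $w_k$ is nondecreasing up to some $m_k$ and strictly decreasing from $m_k$ on. Her *type* is the function $w_k$. She is *null* if $m_k=0$ and $w_k(0)=0$.

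Write $R_k^*=R^*(X_k)$, and let $M_k$ be the set of actions attaining it. We show in Section 6 that $M_k$ is an interval $\{\underline a_k,\dots,\overline a_k\}$. Types are *rich* if, for every $k$ and every $a<\overline a_k$, some rival $j$ has $M_j=\{a\}$. Let $s_k$ be the least possible regret of $k$ above $R_k^*$, and put
$$\varepsilon_q=n^n\max_k\frac{f_q(R_k^*)}{f_q(s_k)},$$
omitting players who have no such regret. Thus $\varepsilon_q=n^nq^c$ for some $c>0$ that does not depend on population sizes.

**Proposition 4.3.** *Consider a pay-your-bid game with a null player in each position, and any graded rules.*

*(a) At every stochastically stable state, $\sigma_k\le\overline a_k$ for all $k$. Moreover, $\sigma_k\ge\underline a_j$ for every rival $j$ with $\overline a_j<\underline a_k$.*

*(b) If types are rich, every stochastically stable state has $\sigma_k\in M_k$ for all $k$ and is a minimax regret equilibrium.*

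*(c) Suppose that types are rich and that each type present in a position makes up a share at least $\eta$ of it. For every admissible $q$ and all population sizes, the expected share under $\mu_q$ of a position's players with $\sigma_k\notin M_k$ is at most*
$$\Big(\frac n\eta+N^2\Big)\,\varepsilon_q^{1/(N+1)}.$$

#### 4.1.1 Applications: First-Price Auctions and Bertrand Oligopolies

Take the first-price auction in which bids and each position's values fill $Z$. Values $0$ and $\delta$ have $M_k=\{0\}$. For $v\ge2\delta$, the maximum regret of bid $a$ is $\max\{0,v-a-\delta,a-\delta\}$, so $M_k=Z\cap[(v-\delta)/2,(v+\delta)/2]$. Value $2a$ has the unique minimax bid $a$, so types are rich. Part (b) yields Proposition 4.11 of Saran and Serrano. Part (c) adds a bound for positive $q$, a case they examined by simulation.

Next take their Bertrand model, with linear demand that vanishes at $\bar p$, costs in $\{0,\delta,\dots,\bar p\}$ and prices on a grid of step $\delta/2$. Index prices in decreasing order. Cost $\bar p$ is null. Let $\hat p(c)=(\bar p+c)/2-(\bar p-c)/(2\sqrt2)$, which earns half the monopoly profit, and let $p^+(c)$ be the least grid price at or above it.

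For $c<\bar p$, the price $\hat p(c)$ is off the grid. The maximum regret of $p^+(c)$ is then below half the monopoly profit, and that of every other price is above it, by formula (3) in Section 6. So $p^+(c)$ is the unique minimax price. Since $\hat p(c+\delta)-\hat p(c)$ lies between $\delta/2$ and $\delta$, we have $p^+(c)<p^+(c+\delta)\le p^+(c)+\delta$. Part (a), with a rival of cost $c+\delta$, places every stable price in $[p^+(c),p^+(c)+\delta]$. This is their Proposition 4.13, now for any number of firms and any graded rules.

### 4.2 Asymmetric First-Price Auctions

With null players and rich types, the selected action is the one a player would choose by applying Savage's criterion in isolation. We now drop both assumptions.

Consider a first-price auction with risk-neutral bidders, bids in $Z$ and uniform tie-breaking. The value sets $V_i\subseteq Z$ are arbitrary except for a common minimum $\ell$. Let position 1 contain the highest value, let $h$ be the highest value outside position 1, and define
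$$\beta(v)=\frac{\min\{v,h\}+\ell}{2}.$$

**Proposition 4.4.** *Let all players use the pairwise rule with $\varphi(s)=1/s$. There is $\gamma_0>0$, depending on the game and the populations, such that for $\gamma<\gamma_0$ the following holds at every stochastically stable state. A player of value $v$ bids at most $\beta(v)+3\delta$, and at least $\beta(v')-\delta$ for every value $v'\le v-5\delta$ held by a rival.*

*In particular, if each $V_i$ is an interval of $Z$ and $h\ge\ell+5\delta$, every player with $v\ge\ell+5\delta$ bids within $7\delta/2$ of $\beta(v)$.*

**Remark:** With intervals of values, continuous bids and ties awarded to position 1, $\beta$ is a minimax regret equilibrium. Indeed, the highest rival bid then ranges over $[\ell,\beta(h)]$. A bid $b\in[\ell,\beta(h))$ has maximum regret $\max\{b-\ell,v-b\}$, and a lower bid has $v-\ell$. A bid $b\ge\beta(h)$ has maximum regret $b-\ell$. The minimum is at $\beta(v)$.

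## 5 Conclusion

The trap value is the exact regret guarantee shared by all graded rules, in every finite game. Its equality with the minimax regret accounts for the known selection results in first-price auctions and Bertrand duopolies, and extends them. Where the equality fails, the original rule can miss the minimax regret, but by at most a factor of two.

Three questions remain. For the pairwise rule alone, $\min\{\rho,2R^*\}$ is exact in threshold problems and in Figure 1, but we have not determined the exact guarantee in every game. Under interdependent values we prove regret guarantees, but not equilibrium selection. Finally, Proposition 4.4 holds the populations fixed, and we do not claim a version uniform in their size.

## 6 Proofs

We begin with a description of the trap value by successive elimination.

**Lemma 6.1.** *We have $\rho\le\theta$ if and only if the actions can be listed so that, whenever $r(a,x)>\theta$, the set $B(a,x)$ contains an action listed before $a$.*

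**Proof:** Given such a list, the first-listed member of an $s$-trap with $s>\theta$ would violate Definition 3.1. Conversely, let $\rho\le\theta$, and let $C\neq\emptyset$ be the set of actions not yet listed. If every $a\in C$ had an $x$ with $r(a,x)>\theta$ and $B(a,x)\subseteq C$, then $C$ would be an $s$-trap for some $s>\theta$. So some $a\in C$ has no such $x$. List it next, and continue. □

**Proof of Proposition 3.2:** (a) Fix $\theta\ge\rho$ and a list as in Lemma 6.1. Give the $j$th action the potential $\Psi=n^{n-j}$. Condition on a match $(a,x,\xi)$ with regret $r$, where $a$ is the $j$th action, and let $a'$ be the next action.

Suppose $r>\theta$. Some earlier action is then a best alternative. It is chosen with probability $f(r)$ and raises $\Psi$ by at least $(n-1)n^{n-j}$. Each of the other $n-2$ alternatives has probability at most $f(r)$ and lowers $\Psi$ by at most $n^{n-j}$. The expected change is therefore at least $f(r)n^{n-j}\ge f(r)$.

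If $r\le\theta$, each alternative has probability at most $f(\theta)$ and lowers $\Psi$ by at most $n^{n-1}$. In both cases,
$$E[\Psi(a')-\Psi(a)\mid a,x,\xi]\ \ge\ f(r)\mathbf 1\{r>\theta\}-n^nf(\theta).\tag{1}$$
Take $\theta=\rho$, take expectations, and sum over $T$ matches. The left side telescopes to at most $n^n$. Hence $Tf(s)F_T(s)\le n^n+Tn^nf(\rho)$.

(b) Let $C$ be a $\rho$-trap, with situation $x(a)$ for each $a\in C$. Let the environment choose $x(a_t)$ whenever $a_t\in C$, and put $p_t=\Pr(a_t\in C)$. Under the best-reply rule, the player leaves $C$ with probability at most $(n-1)f(0)$ and enters it with probability at least $f(0)$. Thus
$$p_{t+1}-p_t\ge f(0)(1-np_t),$$
and summing gives $\liminf_T T^{-1}\sum_{t\le T}p_t\ge1/n$. If $\pi_0$ is the least probability of a lottery outcome, then $\liminf_TF_T(\rho)\ge\pi_0/n$, whatever $q$ is.

(c) Each action $a$ has a situation with $r(a,x)\ge R^*$, so $A$ is an $R^*$-trap. The environment that always chooses such a situation gives $F_T(R^*)\ge\pi_0$ under any rule. □

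**Proof of Proposition 3.3:** Let $a^*$ attain $R^*$. For $b\ne a^*$,
$$u(b,x)-u(a^*,x)\le u(b,x)-\min_\xi y(a^*,x,\xi)\le R^*.$$
So in a match with regret $r>R^*$, the current action is not $a^*$, and the gain from $a^*$ is at least $r-R^*>0$.

Under the pairwise rule, a regret of at least $s$ therefore leads to $a^*$ with probability at least $f(s-R^*)$. The player leaves $a^*$ with probability at most $nf(R^*)$. Hence
$$\Pr(a_{t+1}=a^*)-\Pr(a_t=a^*)\ge f(s-R^*)\Pr(r_t\ge s)-nf(R^*),$$
and summing gives the bound. Either $R^*=0$ or $R^*>\gamma$, so every possible regret $s>2R^*$ has $s-R^*>\max\{R^*,\gamma\}$. The guarantee follows. For the better-reply rule, the same argument applies with $f(s)$ in place of $f(s-R^*)$. □

**Proof of Lemma 3.5:** Write $z(a,x)=\min_\xi y(a,x,\xi)$, and omit $x$ when it is fixed.

First, some minimax action is at least $m$. Let $a<m$ and fix $x$. If $m>\tau$, then $u(a)\le w(m)=z(m)$. If $m\le\tau$, then $u(a)=0=z(m)$. So switching from $m$ to $a$ never has a positive gain. For $b\notin\{a,m\}$, we have $u(b)-z(m)\le u(b)-u(a)\le r(a,x)$. Thus $R(m,X)\le R(a,X)$.

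Choose a minimax action $p\ge m$, and list the actions as
$$p,\ p-1,\ \dots,\ 0,\ p+1,\ \dots,\ n-1.$$
We verify the condition of Lemma 6.1 for $\theta=R^*$. Let $r(a,x)>R^*$, so that $a\ne p$. If $p\in B(a,x)$, we are done. Otherwise take $b\in B(a,x)$. Then $u(b)>u(p)$ and $u(b)>z(a)$. Also $u(b)-z(a)>R^*\ge u(b)-z(p)$, so
$$z(a)<z(p).\tag{2}$$

*Case 1: $a>p$.* If $a\le\tau$, then $z(p)=0$, and (2) forces $a=\tau$ and $z(a)=w(a)$. If $a>\tau$, then again $z(a)=w(a)$. Either way, every action above $a$ wins and pays at most $w(a)=z(a)$. Hence $b<a$, and $b$ is listed before $a$.

*Case 2: $a<p$.* If $p\le\tau$, then $z(a)=0\ge z(p)$, contradicting (2). So $p>\tau$, and every action above $p$ pays at most $w(p)=u(p)$. Hence $b<p$.

If $z(a)=w(a)$, then (2) reads $w(a)<w(p)$. This forces $a<m$, and so every $c<a$ has $u(c)\le w(a)=z(a)$. If $z(a)\ne w(a)$, then $a\le\tau$ and $z(a)=0$, and every $c<a$ has $u(c)=0=z(a)$. Thus $a<b<p$, and $b$ is listed before $a$.

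It follows that $\rho\le R^*$. The reverse inequality is Proposition 3.2(c). □

**Proof of Lemma 3.7:** Measure money in units of $\delta$. For $\pi\in\{0,\dots,\bar v\}$, define the profit-target bid $b_\pi(o)=\max\{v(o)-\pi,0\}$. Fix $x$, and let $o_0$ be the allocation chosen under the zero bid $b_{\bar v}$.

Say that $b_\pi$ *wins* if it is positive on the chosen allocation. The payoff is then $\pi$. Otherwise the chosen allocation is $o_0$, and the payoff is $v(o_0)$. If $b_\pi$ wins, lowering $\pi$ raises the bid on the chosen allocation at least as much as on any other, so lower targets win too. The profit-target bids, indexed by $\bar v-\pi$, therefore form a threshold problem with $m=0$.

These bids include a best reply to $x$. The zero bid attains $v(o_0)$. Suppose some bid $b$ yields allocation $o$ and payoff $\pi>v(o_0)$. Then $o\ne o_0$, $b_\pi(o)=b(o)$ and $b_\pi(o_0)=0$. So $o$ still beats $o_0$ under $b_\pi$, which therefore wins and pays $\pi$.

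The target $\pi=\lceil\bar v/2\rceil$ has regret at most $\bar v-\pi$ when it wins, and at most $\pi-1$ when it does not. Both are at most $\theta=\lfloor\bar v/2\rfloor$. By Lemmas 3.5 and 6.1, the profit-target bids can be listed as required for $\theta$. Append all other bids in any order. Because the profit-target bids always include a best reply, the whole list satisfies Lemma 6.1. Hence $\rho\le\theta$.

For the lower bound, choose $o^+$ and $o^-$ with values $\bar v$ and $0$, and put $d=b(o^+)-b(o^-)$. For each $j\in\{0,\dots,\bar v\}$, there is a situation in which $o^+$ is chosen if $d\ge j$, and $o^-$ otherwise. To obtain it, set $x(o^+)=H+1$, set $x(o^-)$ to $H+1+j$ or $H+j$ according to the tie order, and set $x=0$ elsewhere. The payoff $\bar v-j$ is attainable there.

If $d<0$, situation $0$ gives regret at least $\bar v$. If $d\ge0$, it gives at least $d$, and for $d<\bar v$ situation $d+1$ gives at least $\bar v-d-1$. Hence $R^*\ge\theta$. □

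**Proof of Proposition 3.8:** Let $\Psi(a)=a$ for $a\le v/2$, and $\Psi(a)=-a$ for $a>v/2$. Its values differ by at most $3/2$.

Consider a switch from $a$ to $b$ with gain above $v/2$. If $b>a$, the bidder lost, the gain is at most $v-b$, and so $b<v/2$. If $b<a$, she won, the gain is at most $a$, and so $a>v/2$. Either way $\Psi$ rises by at least $|a-b|$. There are at most $1/\delta$ other switches, each with probability at most $f(v/2)$.

Now suppose $r\ge v/2+2\varepsilon$. There is a best alternative $c\le v$, since bidding $v$ pays zero and higher bids pay no more. The probability of winning is nondecreasing in the bid, so $u(c+j\delta,x)\ge u(c,x)-j\delta$. Let $J=\lfloor\varepsilon/\delta\rfloor$, and consider the bids $c+j\delta$ for $0\le j\le J$.

- If $c>a$, then $r\le v-c$. These bids belong to $Z$ and lie at least $(j+1)\delta$ above $a$.
- If $c<a$, then $r\le a-c$. These bids lie at least $\varepsilon$ below $a$.

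In both cases each has gain at least $v/2+\varepsilon$, and their distances from $a$ sum to at least $\varepsilon^2/(2\delta)$. Therefore
$$E[\Psi(a_{t+1})-\Psi(a_t)]\ge\frac{\varepsilon^2}{2\delta}f\Big(\frac v2+\varepsilon\Big)\Pr\Big(r_t\ge\frac v2+2\varepsilon\Big)-\frac3{2\delta}f\Big(\frac v2\Big).$$
Summed over $t\le T$, the left side is at most $3/2$, which gives the result. □

**Proof of Proposition 4.1:** Construct $\Psi$ as in the proof of Proposition 3.2, for $X_k(E)$ and $\theta$. Let $\Phi(\sigma)=\Psi(\sigma_k)\mathbf 1\{\sigma\in E\}$. For consecutive states $\sigma,\sigma'$,
$$\Phi(\sigma')-\Phi(\sigma)\ge\mathbf 1\{\sigma\in E\}\big(\Psi(\sigma'_k)-\Psi(\sigma_k)\big)-n^n\mathbf 1\{\sigma\in E,\ \sigma'\notin E\}.$$
Under $\mu_q$ the left side has mean zero. By (1) and the bound on leaving $E$, the stationary mean of
$$f_q(r)\,\mathbf 1\{\sigma\in E,\ k\text{ is matched},\ r>\theta\}$$
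is $O(f_q(\theta))$, where $r$ is $k$'s regret. If $\sigma\in E$ and $R_k(\sigma)=s>\theta$, this mean is at least $c\,\mu_q(\sigma)f_q(s)$, with $c>0$ independent of $q$. Hence $\mu_q(\sigma)\to0$.

Taking $E$ to be the set of all states gives the second claim. For the third, note that the draws are independent of the state. By the ergodic theorem, $\lim_TF_T(s)$ is therefore the stationary probability that $k$'s regret is at least $s$, given that she is matched. Now apply Proposition 3.3. □

**Proof of Proposition 4.2:** A matched player at Safe always has an alternative with gain $1-\kappa$. A switch to Safe never gains more than $\kappa$. Stationary flows into and out of Safe are equal, so
$$\mu_q(\sigma_k=\text{Safe})\le f_q(\kappa)/f_q(1-\kappa)\to0.$$
Players in position 2 have minimax regret zero. By Proposition 4.1, they use their dominant actions at stochastically stable states, so both Left and Right occur. The maximum regrets of Up, Down and Safe are then $1$, $1$ and $1-\kappa$. □

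**Proof of Proposition 4.3:** *Step 1: maximum regret.* Fix $k$ and omit the subscript. Let $x_0$ be the situation in which all rivals choose $0$, and let $W=\max_bu(b,x_0)$. Then $0\le W\le w(m)$, and $u(b,x)\le W$ for all $b$ and $x$. Put
$$U(a)=\max\big(\{0\}\cup\{w(b):b>a\}\big),\qquad L(a)=W-w(a).$$
After losing with $a$, regret is at most $U(a)$, with equality after losing a tie. After winning, it is at most $\max\{0,L(a)\}$, with equality at $x_0$. Thus
$$R(a,X_k)=\max\{U(a),L(a)\}.\tag{3}$$

Let $\underline a$ be the least action with $U\le R^*$, and $\overline a$ the greatest with $L\le R^*$. Every minimax action lies between them. Conversely, let $\underline a\le a\le\overline a$. Since $U$ is nonincreasing, $U(a)\le R^*$. If $a\ge m$, then $L(a)\le L(\overline a)\le R^*$. If $a<m$, then $L(a)\le w(m)\le U(a)\le R^*$. So $M=\{\underline a,\dots,\overline a\}$. Also $\overline a\ge m$, because $L(m)\le0$.

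*Step 2: from regrets to actions.* Fix a state. Call a set $Q$ of players *calm* if it includes every type of every position, and no match within $Q$ can give a player $k$ regret above $R_k^*$. Let $Q$ be calm.

Its null players choose $0$. Otherwise the highest of them could win at a loss against null rivals, although her minimax regret is zero. So each $k\in Q$ can meet $x_0$ within $Q$. This gives $L_k(\sigma_k)\le R_k^*$, and hence $\sigma_k\le\overline a_k$.

For rivals $k,j\in Q$ we also have
$$\sigma_k\le\sigma_j\ \Longrightarrow\ \sigma_j\ge\underline a_k.\tag{4}$$
Indeed, match them with null players of $Q$ in the other positions. Then $k$ loses with positive probability, with regret at least $U_k(\sigma_j)$.

If $\overline a_j<\underline a_k$, then $\sigma_j<\underline a_k$, and (4) gives $\sigma_k>\sigma_j$. Applying (4) with the roles exchanged gives $\sigma_k\ge\underline a_j$.

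Now let types be rich, and suppose some $k\in Q$ has $\sigma_k<\underline a_k$. Choose such a $k$ with the least action, and a rival $j\in Q$ with $M_j=\{\sigma_k\}$. We know $\sigma_j\le\sigma_k$, and the choice of $k$ excludes $\sigma_j<\sigma_k$. So $\sigma_j=\sigma_k<\underline a_k$, contradicting (4). Hence $\sigma_k\in M_k$ throughout $Q$.

*Step 3: parts (a) and (b).* By Lemma 3.5 and Proposition 4.1, the set of all players is calm at a stochastically stable state. This proves (a) and the first claim of (b).

With rich types, $k$ can then meet $x_0$, and she can meet a highest rival action equal to any $a<\overline a_k$. So $R(a,X_k(\sigma))=R(a,X_k)\ge R_k^*$ for $a<\overline a_k$. For $a>\overline a_k$, we have $R(a,X_k(\sigma))\ge L_k(a)>R_k^*$. Since $R_k(\sigma)\le R_k^*$, her action is optimal if $M_k$ is a singleton or $R_k^*=0$.

In the remaining case it suffices to show that $L_k(\overline a_k)=R_k^*$. If not, (3) gives $U_k(\overline a_k)=R_k^*>0$. Since $w_k$ is strictly decreasing from $\overline a_k$ on, it follows that $U_k(\overline a_k-1)>R_k^*$. This contradicts $\overline a_k-1\in M_k$.

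*Step 4: part (c).* By Proposition 3.2(a), Lemma 3.5 and the ergodic theorem, the stationary probability that some matched player has regret above her $R_k^*$ is at most $N\varepsilon_q$.

Let $\lambda=\varepsilon_q^{1/(N+1)}$. We may assume $\lambda\le\eta/n$, since otherwise the bound exceeds one. Call a player *common* at $\sigma$ if those with her type and action make up a share at least $\lambda$ of her position. Every type has a common player, and the players who are not common make up a share at most $n\lambda/\eta$.

If the common players are not calm at $\sigma$, some matched player has regret above her $R_k^*$ with probability at least $\lambda^N/N$. The factor $1/N$ accounts for the lottery. Such states therefore have total probability at most $N^2\varepsilon_q/\lambda^N=N^2\lambda$. At all other states, Step 2 puts every common player in $M_k$. Adding the two terms gives the bound. □

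**Proof of Proposition 4.4:** Measure money in units of $\delta$. Let $K$ be the set of states in which nobody bids above her value, and at least two positions have all their bids at least $\ell-1$.

*Step 1: stochastically stable states lie in $K$.* In $K$, payoffs are nonnegative and every player's highest rival bid is at least $\ell-1$. A switch with positive gain thus goes to a bid that is at least $\ell-1$ and below the player's value. So the probability of leaving $K$ is $O(q^{1/\gamma})$.

Next, $K$ can be reached from any state by single switches with positive gain. While some player of value $\ell$ bids above $\ell$, match the highest such bidder with rivals of value $\ell$. She can win at a loss and switch to $\ell$. After that, every remaining overbidder beats rivals of value $\ell$ and can switch to her own value.

Suppose the state is still outside $K$. The lowest bid in every position is at most $\ell$, and in all positions but at most one it is at most $\ell-2$. If some position has lowest bid $\ell$, let one of its players of value $\ell$ meet the lowest rival bidders and switch to $\ell-1$. Now every position has lowest bid at most $\ell-1$. While some bid is below $\ell-1$, match the lowest bidders of all positions. The lowest of them can lose, and then gains by switching to $\ell-1$. This procedure ends in $K$.

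Let $S$ be the number of states and $g_0$ the least positive gain. For small $q$, the process reaches $K$ from any state within $S$ periods with probability at least $cq^{S/g_0}$, for a constant $c>0$. The stationary flows into and out of $K$ are equal, so
$$\mu_q(K^c)\,cq^{S/g_0}\le S\cdot O(q^{1/\gamma}).$$
Thus $\mu_q(K^c)\to0$ when $\gamma<\gamma_0:=g_0/S$.

*Step 2: a regret bound.* Let $k$ have value $v>\ell$. Against $X_k(K)$, no bid has expected payoff above $v-\ell$, because $\ell-1$ at best ties and $(v-\ell+1)/2\le v-\ell$. The bid $b=\lfloor(v+\ell)/2\rfloor$ therefore has regret at most $\max\{b-\ell,v-b-1\}\le(v-\ell)/2$. If $v=\ell$, the bid $\max\{\ell-1,0\}$ has no regret.

Fix a stochastically stable $\sigma$. Lemma 3.5 and Proposition 4.1, with $E=K$, give
$$R_k(\sigma)\le(v-\ell)/2.\tag{5}$$
Against rivals of value $\ell$, a player with $\sigma_k>\ell+1$ gains $\sigma_k-\ell-1$ by bidding $\ell+1$. Hence
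$$\sigma_k\le R_k(\sigma)+\ell+1\le(v+\ell)/2+1.\tag{6}$$
This proves the upper bound for $v\le h$.

*Step 3: values above $h$.* Let $k$ have value $v>h$, so that she is in position 1. Put $z=\lfloor(h+\ell)/2\rfloor+1$. We may assume that $z+1$ is an available bid, since otherwise $\sigma_k\le z$. Let $E$ consist of the states of $K$ in which all bids outside position 1 are at most $z$. By (6), $\sigma\in E$.

Put $\theta=z+1-\ell$. Against $X_k(E)$, the bid $z+1$ always wins and has regret at most $\theta$. Leaving $E$ requires either leaving $K$, or a switch above $z$ by a player of value at most $h$. Such a switch gains at most $\max\{0,h-z-1\}\le\theta$. So Lemma 3.5 and Proposition 4.1 give $R_k(\sigma)\le\theta$. By the first inequality in (6), $\sigma_k\le z+2\le\beta(v)+3$.

*Step 4: the lower bound.* Let $k$ have any value $v$, and let a rival $j$ have value $v'\le v-5$. One of the two is outside position 1, so $v'\le h$ and $\beta(v')=(v'+\ell)/2$. Match them with players of value $\ell$ in the other positions.

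By (6), the highest bid facing $k$ is at most $(v+\ell)/2-3/2$. If she could lose, outbidding it by one unit would gain more than $(v-\ell)/2$, contradicting (5). So $k$ is the unique highest bidder. If $\sigma_k\ge v'$, we are done. Otherwise $j$ gains $v'-\sigma_k-1$ by bidding $\sigma_k+1$, and (5) for $j$ gives $\sigma_k\ge\beta(v')-1$.

For the last claim, take $v'=\min\{v,h\}-5$. □
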